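# AN ELEMENTARY PROOF OF THE ACCURACY BOUNDS FOR TWO-CLASS STOCHASTIC DISCRIMINATION

Claude

*Autonomous unpublished manuscript*

Chen, Huang and Cheng [*Ann. Statist.* **31** (2003) 1393–1412] determined how the expected accuracy of stochastic discrimination depends on the number $t$ of weak classifiers. It tends exponentially fast to 1 on one part of a sample and to 0 on a second part, and it equals $1/2+O(t^{-1/2})$ on the rest. Their proof relies on Hoeffding's inequality and the Berry–Esseen theorem. We give a short proof that quotes neither. The last estimate is obtained by computing a second moment in two ways, with no normal approximation and no calculus. One argument covers training and test sets, needs neither near uniformity nor weak indiscernibility, and gives explicit constants.

*AMS 2000 subject classifications.* Primary 68T10; secondary 60G50.

*Key words and phrases.* Stochastic discrimination, accuracy, training set, test set, symmetrization.

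**1. Introduction.** Stochastic discrimination (SD) builds a classifier by averaging many weak classifiers drawn independently at random. [See Kleinberg (1990, 1996) for the theory and Kleinberg (2000) for an implementation.] Chen, Huang and Cheng (2003), cited below as CHC, put the two-class method in a probabilistic form. Their main result describes its expected accuracy on training sets (their Theorem 2) and on test sets (their Theorem 4).

At each feature vector, SD compares an average of $t$ independent variables with $1/2$. When the mean of these variables differs from $1/2$, an exponential bound decides the comparison. The difficult case is a tie. One must then show that a centered sum, which need not be symmetric, is nonnegative with probability $1/2+O(t^{-1/2})$. CHC quote the Berry–Esseen theorem for this, and that theorem carries most of the weight of their proof. [For its proofs, see, e.g., Feller (1971), Chen, Goldstein and Shao (2011) and Vershynin (2026).]

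This paper settles the tie without approximating the distribution of the sum. Consider the share of the second moment of the sum that comes from the positive half-line. This share is close to the probability that we want. It changes by only $O(n^{-3/2})$ when a term is added to a sum of $n$ terms, even if the new term has its sign reversed. After $t$ reversed terms have been added to the original $t$, the sum is symmetric and the share is exactly $1/2$. The share was therefore within $O(t^{-1/2})$ of $1/2$ at the start.

Section 2 describes the classification rule, analyzes it at a single feature vector and compares the argument with earlier ones. Section 3 deduces the accuracy bounds. For completeness, it also proves the moment estimates of CHC (their Theorems 1 and 3), although the main proof does not use them. Section 4 concludes.

**2. Classification rules.** We recall the setting and then prove the two estimates on which the accuracy bounds rest.

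2.1. *Weak classifiers.* Let $F$ be a finite feature space and $\mathbf{TR}=\{TR_1,TR_2\}$ a training set, where $TR_i$ is a nonempty sample from class $i$. Write $r(S,T)=|S\cap T|/|T|$, and abbreviate $r(S,TR_i)$ to $r_i$. Fix $0<\beta<1$. The weak classifier space $\mathbf M$ is a nonempty collection of sets $S\subseteq F$, each satisfying

$$|r_1-r_2|\ge\beta .$$

CHC construct $\mathbf M$ from unions of rectangles, but only this inequality will matter. Probabilities and expectations refer to weak classifiers drawn uniformly and independently from $\mathbf M$, with all samples held fixed.

2.2. *Base random variables.* For $q\in F$, the base random variable and its mean are

$$X(q,S)=\frac{\mathbb 1_S(q)-r_2}{r_1-r_2},\qquad \mu(q)=EX(q,S).$$

It is convenient to work with

$$Z(q,S)=\beta\Big(X(q,S)-\frac12\Big)=\beta\,\frac{\mathbb 1_S(q)-(r_1+r_2)/2}{r_1-r_2}.$$

Since $r_1,r_2\in[0,1]$, their midpoint is at distance at least $|r_1-r_2|/2$ from each of 0 and 1. Both distances are therefore less than 1, and

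$$\beta/2\le |Z(q,S)|<1. \tag{1}$$

2.3. *Classification rules.* Draw $\mathbf S^t=(S^{(1)},\ldots,S^{(t)})$. The level $t$ rule $R_{\mathbf S^t}$ assigns $q$ to class 1 when the average of the $X(q,S^{(j)})$ is at least $1/2$, and to class 2 otherwise. Equivalently,

$$R_{\mathbf S^t}(q)=1\quad\Longleftrightarrow\quad Z(q,S^{(1)})+\cdots+Z(q,S^{(t)})\ge0. \tag{2}$$

Thus we need to know the sign of a sum of bounded independent variables.

THEOREM 1. *Let $Z_1,Z_2,\ldots$ be i.i.d., taking finitely many values in $(-1,1)$, with mean $\nu$ and variance $\sigma^2$. Let $t\ge1$ and $W=Z_1+\cdots+Z_t$.*

(a) *If $\nu\ne0$, then $P(\nu W\le0)\le\exp(-t\nu^2/2)$.*

(b) *If $\nu=0$ and $\sigma>0$, then $|P(W\ge0)-1/2|\le 5/(\sigma\sqrt t)$.*

PROOF. (a) Put $\rho=\sqrt{(1-\nu)/(1+\nu)}$. By convexity, $\rho^z\le\frac{1+z}2\rho+\frac{1-z}2\rho^{-1}$ for $|z|\le1$, so $E\rho^{Z_1}\le\sqrt{1-\nu^2}$. Since $\rho^W\ge1$ whenever $\nu W\le0$,

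$$P(\nu W\le0)\le E\rho^W\le(1-\nu^2)^{t/2}\le\exp(-t\nu^2/2).$$

(b) Let $\xi_j=Z_j$ for $j\le t$ and $\xi_j=-Z_j$ for $t<j\le2t$. Write $x_+=\max(x,0)$ and set

$$V_n=\xi_1+\cdots+\xi_n,\qquad h_n=\frac{E(V_n)_+^2}{n\sigma^2},\qquad 1\le n\le 2t.$$

Then $V_t=W$ and $EV_n^2=n\sigma^2$. The variable $V_{2t}$ is the difference of two independent copies of $W$. It is therefore symmetric, and $h_{2t}=1/2$.

For real $x$ and $|z|\le1$, consider the following two quantities.

| Case | $z(x+z)_+-zx_+$ | $(x+z)_+^2-x_+^2-2zx_+$ |
|---|---|---|
| $x\ge0,\ x+z\ge0$ | $z^2$ | $z^2$ |
| $x\le0,\ x+z\le0$ | $0$ | $0$ |
| $x<0<x+z$ | $z(x+z)$ | $(x+z)^2$ |
| $x+z<0<x$ | $-zx$ | $z^2-(x+z)^2$ |

All entries lie in $[0,z^2]$. The first row applies if $x\ge1$, and the second if $x<-1$. Hence both quantities lie between $z^2\mathbb 1_{(x\ge1)}$ and $z^2\mathbb 1_{(x\ge-1)}$. Substitute $z=\xi_j$ and $x=U$, where $U$ is bounded and independent of $\xi_j$. Since $E[\xi_jU_+]=0$, we obtain

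$$\sigma^2P(U\ge1)\le E[\xi_j(U+\xi_j)_+]\le\sigma^2P(U\ge-1), \tag{3}$$

$$\sigma^2P(U\ge1)\le E(U+\xi_j)_+^2-EU_+^2\le\sigma^2P(U\ge-1). \tag{4}$$

First we compare $h_n$ with a probability. For real $c$, apply (3) with $U=V_n-\xi_j-c$ and sum over $j\le n$. Because $|\xi_j|\le1$,

$$P(V_n\ge c+2)\le\frac{E[V_n(V_n-c)_+]}{n\sigma^2}\le P(V_n\ge c-2).$$

The middle term differs from $h_n$ by at most $|c|\,E|V_n|/(n\sigma^2)\le|c|/(\sigma\sqrt n)$. Taking $c=x-2$ in the left inequality and $c=x+2$ in the right one gives

$$|P(V_n\ge x)-h_n|\le\frac{|x|+2}{\sigma\sqrt n}\qquad\text{for all real }x. \tag{5}$$

Next we compare $h_n$ with $h_{n+1}$. For $t\le n<2t$, inequality (4) with $U=V_n$ and $j=n+1$ reads

$$P(V_n\ge1)\le(n+1)h_{n+1}-nh_n\le P(V_n\ge-1).$$

Subtract $h_n$ throughout and use (5) at $x=\pm1$. This yields

$$|h_{n+1}-h_n|\le\frac{3}{\sigma(n+1)\sqrt n}\le\frac3{\sigma t^{3/2}}.$$

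Adding these $t$ inequalities gives $|h_t-1/2|\le3/(\sigma\sqrt t)$. Part (b) now follows from (5) with $n=t$ and $x=0$. □

The relation of this proof to earlier work is as follows.

- Part (a) is the classical argument of Chernoff (1952) and Hoeffding (1963). The closed form $\sqrt{1-\nu^2}$ is familiar from the analysis of boosting [Schapire and Singer (1999)].
- Part (b) borrows several devices.
  1. Expanding $E[Vf(V)]$ one summand at a time is due to Stein (1972). He also used a piecewise linear $f$, to prove a concentration inequality. [See Ho and Chen (1978) and Barbour and Chen (2014), Section 6.] This is the closest antecedent of (5).
  2. Shifting a threshold by a bound on the summands is standard in Stein's method [Chen, Goldstein and Shao (2011)].
  3. Inequality (4) is a one-step expansion of the kind used by Lindeberg (1922), and subtracting an independent copy is ordinary symmetrization.
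- The existing routes to part (b) that we know all pass through the normal law.
  1. Fourier proofs need an inversion formula or a smoothing inequality, together with estimates of characteristic functions. For lattice sums, Buhler, Gamst, Graham and Hales (2017) obtain finer asymptotics in this way.
  2. Stein's method, even for bounded summands, requires solving a differential equation and bounding its solution.

Here those steps are replaced by following $h_n$ until the sum becomes symmetric. We have not seen this argument elsewhere.

**3. Performance of SD.** This section defines the expected accuracy, proves the main theorem and then records the moment estimates.

3.1. *Definitions of accuracies.* Let $\mathbf T=\{T_1,T_2\}$ be a nonempty finite sample, with $T_i$ coming from class $i$. The expected accuracy of the level $t$ rule on $\mathbf T$ is

$$e(t,\mathbf T)=\frac1{|T_1|+|T_2|}\sum_{i=1}^2\sum_{q\in T_i}P\big(R_{\mathbf S^t}(q)=i\big). \tag{6}$$

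Divide $\mathbf T$ into three parts, keeping the class labels:

- $\mathbf T^{(1)}$ consists of the $q\in T_1$ with $\mu(q)>1/2$ and the $q\in T_2$ with $\mu(q)<1/2$;
- $\mathbf T^{(2)}$ consists of the $q\in T_1$ with $\mu(q)<1/2$ and the $q\in T_2$ with $\mu(q)>1/2$;
- $\mathbf T^{(3)}$ consists of the points with $\mu(q)=1/2$.

Statements about a part are made only when it is nonempty. For $k=1,2$, put

$$\tau^{(k)}=\min_{q\in\mathbf T^{(k)}}\big(\mu(q)-\tfrac12\big)^2>0 .$$

3.2. *Accuracies on training and test sets.* The following is the main result.

THEOREM 2. *For every sample $\mathbf T$ and every $t\ge1$,*

$$e(t,\mathbf T^{(1)})\ge1-\exp(-t\beta^2\tau^{(1)}/2), \tag{7}$$

$$e(t,\mathbf T^{(2)})\le\exp(-t\beta^2\tau^{(2)}/2), \tag{8}$$

$$\Big|e(t,\mathbf T^{(3)})-\frac12\Big|\le\frac{10}{\beta\sqrt t}. \tag{9}$$

PROOF. Fix $q$. By (1), Theorem 1 applies to $Z_j=Z(q,S^{(j)})$, with $\nu=\beta(\mu(q)-1/2)$. By (2), a wrong decision at a point of $\mathbf T^{(1)}$ forces $\nu W\le0$, and so does a correct decision at a point of $\mathbf T^{(2)}$. Part (a) bounds the probability of these events.

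At a point of $\mathbf T^{(3)}$ we have $\nu=0$, so $\sigma\ge\beta/2$ by (1). The probability of a correct decision is $P(W\ge0)$ or $1-P(W\ge0)$, and part (b) places it within $10/(\beta\sqrt t)$ of $1/2$. Averaging over $q$ as in (6) completes the proof. □

With $\mathbf T=\mathbf{TR}$, this gives Theorem 2 of CHC. Indeed, their exponents $B_k=2\beta^2\tau^{(k)}/(\beta+2)^2$ are smaller than $\beta^2\tau^{(k)}/2$, and (9) is their estimate $1/2+O(1/\sqrt t)$ with a constant depending only on $\beta$. With $\mathbf T$ equal to a test set $\mathbf{TE}$, it gives their Theorem 4, with $B_k^*=\beta^2\tau^{(k)}/2$. The uniformity and indiscernibility hypotheses of those two theorems are not needed.

3.3. *Moments of base random variables.* The role of those hypotheses is to locate $\mu(q)$, and hence to say which points belong to $\mathbf T^{(1)}$. We include the relevant computation, which condenses that of CHC.

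Near uniformity for a sample $\mathbf T$, with error function $\varepsilon$, means that for $i=1,2$ and $q\in T_i$,

$$\big|P\big(q\in S\mid r(S,T_1),r(S,T_2)\big)-r(S,T_i)\big|\le\varepsilon(q).$$

This condition is called NUA$(\varepsilon)$ for the training set and NUA$^*(\varepsilon^*)$ for the test set $\mathbf{TE}=\{TE_1,TE_2\}$. Write $r_i^*=r(S,TE_i)$. The two sets are $(\mathbf M,\delta)$ indiscernible if $|r_i^*-r_i|\le\delta$ for all $S\in\mathbf M$ and $i=1,2$. Let $c_1=1$ and $c_2=0$.

THEOREM 3. (a) *Assume* NUA$(\varepsilon)$. *For $q\in TR_i$, we have $\mu(q)=c_i+\tau_i(q)$, where $|\tau_i(q)|\le\varepsilon(q)/\beta$, and*

$$\operatorname{Var}X(q,S)\le\frac{1+4\varepsilon(q)}{4\beta^2}-\tau_i^2(q)-2c_i\tau_i(q).$$

(b) *Assume* NUA$^*(\varepsilon^*)$ *and $(\mathbf M,\delta)$ indiscernibility, with $\beta^*=\beta-2\delta>0$. For $q\in TE_i$,*

$$\mu(q)=c_i+\tau_i^*(q)+\alpha(q),\qquad \operatorname{Var}X(q,S)\le\Big(\sqrt{v(q)}+\frac{4\delta}{\beta\beta^*}\Big)^2,$$

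*where*

$$|\tau_i^*(q)|\le\frac{\varepsilon^*(q)}{\beta^*},\qquad|\alpha(q)|\le\frac{4\delta}{\beta\beta^*},\qquad v(q)\le1+\frac{1+4\varepsilon^*(q)}{4(\beta^*)^2}.$$

PROOF. (a) Put $D=r_1-r_2$. Given $(r_1,r_2)$, the indicator $\mathbb 1_S(q)$ has mean $r_i+\eta$ with $|\eta|\le\varepsilon(q)$. Hence

$$E(X\mid r_1,r_2)=c_i+\frac\eta D,$$

$$E(X^2\mid r_1,r_2)=c_i+\frac{r_i(1-r_i)+(1-2r_2)\eta}{D^2}\le c_i+\frac{1+4\varepsilon(q)}{4\beta^2}.$$

Take expectations, set $\tau_i(q)=E(\eta/D)$ and subtract $(c_i+\tau_i(q))^2$ from the second moment.

(b) Put $D^*=r_1^*-r_2^*$, so that $|D^*|\ge\beta^*$, and let $X^*=(\mathbb 1_S(q)-r_2^*)/D^*$. The computation in (a), applied to $X^*$, gives the stated bounds for $\tau_i^*(q)=EX^*-c_i$ and for $v(q)=\operatorname{Var}X^*\le E(X^*)^2$. Since $XD+r_2=X^*D^*+r_2^*$ and $|X^*|\le1/\beta^*$,

$$|X-X^*|=\frac{|r_2^*-r_2+X^*(D^*-D)|}{|D|}\le\frac{\delta+2\delta/\beta^*}{\beta}\le\frac{4\delta}{\beta\beta^*}.$$

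This bounds $\alpha(q)=E(X-X^*)$. The triangle inequality for standard deviations gives the variance bound. □

Parts (a) and (b) are Theorems 1 and 3 of CHC. Substituting (b) into the definition of $\tau^{(k)}$ expresses $B_k^*$ through $\beta$, $\tau_1^*$, $\tau_2^*$ and $\alpha$, which gives the dependence asserted in their Theorem 4.

**4. Conclusion.** The accuracy bounds for two-class SD follow from the range (1) of the base random variable and from independence. The exponential bounds need one convexity inequality. The bound at ties needs two estimates of a second moment and the symmetry of the difference of two independent copies.

The argument yields less than the Berry–Esseen theorem, since it does not identify a limiting distribution and its constant involves a bound on the summands instead of their third moment. The accuracy theorems require neither. The proof also never uses the uniformity of the distribution on $\mathbf M$, so Theorem 2 holds for independent draws from any fixed distribution on the weak classifiers.
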